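\documentclass[10pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{float}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}

\title{Pandora's Box with Correlations:\\ Learning Adaptive Strategies When Many Boxes Are Selected}
\author{Claude}
\date{Autonomous unpublished manuscript}

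\begin{document}
\maketitle

\begin{abstract}
When the boxes of a Pandora's Box problem are arbitrarily correlated, the
optimal adaptive strategy cannot be approximated from samples. Known learning
algorithms therefore compete with strategies that probe in one fixed order. We
determine, up to polylogarithmic factors, how much more adaptivity can be
matched when $k$ of the $n$ boxes are to be selected. Say that a strategy has
\emph{rank} $K$ if in every scenario its vector of probing probabilities is a
nonnegative combination of $K$ fixed vectors. It may choose the coefficients
with full knowledge of the scenario.

For profit maximization with prizes in $[0,1]$ and any joint distribution, we
learn a strategy that earns as much as every strategy of rank $K$, up to an
additive $\e k+K\poly(\log 2K,1/\e)$. For cost minimization with unit probing
times and $k\ge K\poly(\log 2K,1/\e)$, we select at least $(1-\e)k$ boxes and pay
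at most $1+\e$ times what the benchmark pays for $k$. Both results also hold
against a benchmark that runs $K$ probing orders and stops each of them
clairvoyantly. Learning takes $n^{O(\log(2K/\e)/\e)}$ samples and time. For
fixed $\e$, this is polynomial when $K$ is constant and quasi-polynomial in
general. The range of $K$ is nearly the largest possible: once $K>2k$, no bound
on the number of samples prevents a learner from earning at most $1$ where a
strategy of rank $K$ earns $k/2$.
\end{abstract}

\setcounter{page}{0}
\thispagestyle{empty}
\newpage

\section{Introduction}\label{sec:intro}

A searcher who pays for every inspection should let what it has seen decide
where it looks next. Consider a laboratory that needs a few hundred compounds
active against a new target. Every assay costs money, and the laboratory has
complete records for earlier targets. The first few hits say a good deal about
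which of the remaining compounds deserve an assay. A firm that interviews for
many openings is in the same position. These are instances of Weitzman's
Pandora's Box problem~\cite{Wei79}: there are $n$ boxes with random contents,
a box can be opened for a fee, and up to $k$ opened boxes may be kept. For
independent boxes it is optimal to probe in a fixed order and adapt only the
stopping time~\cite{Wei79,KWW16,Sin18}. In our examples, the correlations are
what makes the records useful.

Chawla, Gergatsouli, Teng, Tzamos and Zhang~\cite{CGTTZ20} introduced the model
in which the joint distribution is arbitrary and is known only through samples.
They observed that the best \emph{fully-adaptive} (FA) strategy is out of
reach, since one box can announce the location of the good boxes in a code that
the samples do not reveal. They proposed to compete instead with
\emph{partially-adaptive} (PA) strategies, which have a fixed order and an
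arbitrary stopping rule. For cost minimization they gave constant-factor
approximations, for one box and for $k$ boxes, and showed that some constant
loss is unavoidable. For Weitzman's own objective, prize minus probing cost,
they showed that with one selection no constant factor is possible unless
$\mathrm{P}=\mathrm{NP}$.

Later work has found the optimal constant for minimization with one
selection~\cite{GT23,BHZ25}. To our knowledge, however, one fixed order is still
the strongest benchmark for which guarantees from samples are known under
arbitrary correlations, and there is no such guarantee for profit. A fixed order
cannot follow a lead, and it can earn almost nothing where a little adaptivity
earns $\Omega(k)$. How much adaptivity can a learner compete with?

{\bf We show that the answer is governed by the number of selections. Up to a
small loss, a learner that selects $k$ boxes can compete with nearly $k$ probing
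orders at once, and it cannot compete with more than $2k$.}

\paragraph{Competing against low-rank strategies.}
Describe a strategy by the matrix whose entry $(s,i)$ is the probability that it
probes box $i$ in scenario $s$. We call the nonnegative rank of this matrix the
\emph{rank} of the strategy. Probing a fixed set has rank one, and rank $n$
allows everything. A closely related benchmark is a \emph{$K$-list strategy},
which fixes $K$ orders and probes a prefix of each. Every PA strategy is a
$1$-list strategy. An FA strategy that always follows one of $K$ orders is a
$K$-list strategy, and a $K$-list strategy can probe exponentially many
different sets.

Both benchmarks see the scenario before they act. This extends an idea
of~\cite{CGTTZ20}, where the benchmark is told when to stop. Ours is also told
where to search. Only the benchmark has low rank here. The correlations remain
arbitrary.

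\subsection{Results and Techniques}

Throughout, $\ell=\ln(2K/\e)$. Our learning algorithms use $n^{O(\ell/\e)}$
samples and time.

\paragraph{Profit maximization.}
Suppose that prizes lie in $[0,1]$. The probing costs can be any nonnegative
numbers. We learn an FA strategy whose expected profit is at least that of
every rank-$K$ or $K$-list strategy, minus $\e k+O(K\ell^4/\e^{13})$
(Theorem~\ref{thm:profit}). For fixed $\e$, the loss is thus at most $2\e k$ for
all $K$ up to a small constant times $k/\log^4k$. Whenever the benchmark earns
$\Omega(k)$, this is a $(1-O(\e))$-approximation. For $K=1$ and large $k$, it
matches the best PA strategy up to $2\e k$ in polynomial time.

\paragraph{Cost minimization.}
In the $k$-selection model of~\cite{CGTTZ20}, with unit probing times and
unbounded costs, we pay at most $1+\e$ times the benchmark and select at least
$(1-\e)k$ boxes, provided that $k\ge K\poly(\ell,1/\e)$
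(Theorem~\ref{thm:cost}).

\paragraph{The fully-adaptive optimum.}
Some distributions have a $K$-list strategy that is as good as the FA optimum.
Mixtures of $K$ product distributions are an example. For these, both guarantees
hold against the FA optimum itself, with no separation assumption and without
learning the mixture (Corollary~\ref{cor:latent}).

\paragraph{Lower bounds.}
Whatever its sample size, a learner must lose $\min\{k/2,(K-1)/4\}-1$ in profit
on some distribution. In the cost version it must lose a factor $K/(8k)$, and a
factor $K/8$ if it has to select all $k$ boxes (Theorem~\ref{thm:lower}). So the
threshold $K\approx k$ and some slack in the number of selections are both
inherent.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Upper bound & Lower bound\\ \hline
Profit, additive loss & $\e k+K\poly(\ell,1/\e)$ & $\min\{k/2,(K-1)/4\}-1$\\ \hline
Cost ratio, $(1-\e)k$ boxes & $1+\e$ if $k\ge K\poly(\ell,1/\e)$ & $K/(8k)$\\ \hline
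Cost ratio, all $k$ boxes & --- & $K/8$\\ \hline
\end{tabular}
\caption{Learning against rank-$K$ and $K$-list strategies. The first row
assumes prizes in $[0,1]$, and the other two assume unit probing times.}
\end{table}

Our upper bounds say nothing for small $k$, and we have not tried to reduce the
powers of $\e$. We do not know whether the quasi-polynomial bound for growing
$K$ can be made polynomial.

\paragraph{Finding a good set without learning the sets.}
If the $K$ vectors behind the benchmark were known, we could test each of them
with a few probes. Finding them is a non-convex problem akin to catalog
segmentation~\cite{KPR04}, and we never solve it. We solve a linear program for
a tree of depth $r$ that carries a fractional set at each node. At run time we
probe a small sample of the current set. If the set does not pay for itself, we
move to the child named by a random box that turned out to be valuable. The
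program certifies, for each scenario, a flow from the root to the leaves. Our
walk follows this flow and gains a factor $1+\Omega(\e)$ in likelihood at every
set that fails the test. Hence depth $O(\ell/\e)$ suffices to find a profitable
set about as often as a random one of the $K$ hidden vectors is profitable
(Section~\ref{sec:scout}).

\paragraph{Planning before probing.}
Opening profitable sets as they are found would incur the usual constant loss
of greedy covering. We instead accumulate them in a fractional plan, which
remains revisable because hardly any of it has been probed. The walk serves as
the linear oracle of a Frank--Wolfe method for a concave version of the profit.
It is retrained for every round on simulated runs of the earlier rounds. The
plan is carried out once, after $K\poly(\ell,1/\e)$ cheap rounds
(Section~\ref{sec:profit}).

\subsection{Related Work}

For cost minimization with one selection, the ratio $9.22$ of~\cite{CGTTZ20}
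against PA strategies was improved to $4.43$ by Gergatsouli and
Tzamos~\cite{GT23} and to the optimal $4$ by Bansal, Huang and
Zhu~\cite{BHZ25}. Online versions appear in~\cite{GT22}. Chawla, Gergatsouli,
McMahan and Tzamos~\cite{CGMT23} approximate the FA optimum for one selection
when the distribution is given explicitly, either as a list of scenarios or as a
separated mixture of product distributions. For $K$ components and constant
separation, their constant-factor algorithm takes time $n^{\tilde O(K^2)}$.
Chen and Moitra~\cite{CM19} learn mixtures of $K$ binary product distributions
in time $n^{O(K^2)}$ at constant accuracy. Ghuge, Moondra and
Singh~\cite{GMS26} study certification with correlated binary variables and
exhibit polynomial adaptivity gaps. See~\cite{BC23} for a survey.

Using a few liked items to find more is the principle of collaborative
filtering. The guarantees in~\cite{DKR02,APPT05,BCS14} rely on users who share
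a type, whereas our scenarios need not resemble one another.

Our tools have the following origins. The tree variables are lifted variables
in the style of Lov\'asz and Schrijver~\cite{LS91}. Bhaskara et
al.~\cite{BCCFV10} condition such variables on a few vertices to find dense
subgraphs. Routing a flow for each demand under common tree capacities is the
group Steiner relaxation of~\cite{GKR00}. The planner adapts the Frank--Wolfe
method~\cite{FW56} and the view of boosting as gradient descent~\cite{MBBF99}.
Training each round on states produced by the earlier ones is the forward
training of~\cite{RB10}. Increasing cost thresholds, applied to the scenarios
that are still unfinished, are used in~\cite{CGMT23}. Our lower bounds quantify
the encoding example of~\cite{CGTTZ20}.

\section{Model}\label{sec:model}

There are $n\ge2$ boxes and an integer $1\le k\le n$. A scenario $s$ is drawn
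from an unknown distribution $\dist$. In the \emph{profit version}, $s$
determines a prize $v_i\in[0,1]$ for each box $i$. Probing box $i$ reveals $v_i$
and has a known cost $p_i\ge0$. The profit is the sum of the at most $k$ largest
prizes revealed, minus the total probing cost. In the \emph{cost version}, $s$
determines costs $c_i\ge0$, and a strategy pays the number of its probes plus
the costs of the probed boxes that it selects. The benchmark must select exactly
$k$ boxes. We work with the profit version until Section~\ref{sec:extensions}.

A learner receives independent, fully revealed scenarios from $\dist$ and
outputs an FA strategy. This strategy is run on a fresh scenario, which it can
observe only by probing. Probabilities and expectations are over the training
samples, the fresh scenario and all coins. Our analysis pays again when a box is
probed twice, which only overstates the cost. Running times omit a polynomial in
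the bit length of the input numbers. We write $|x|=\sum_ix_i$ for a nonnegative
vector and $a_+=\max\{a,0\}$. Minima of vectors are taken coordinatewise.

\begin{definition}[Benchmarks]
A \emph{dictionary} is a finite set $G\subseteq\mathbb{R}^n_{\ge0}$, and
$\cone(G)$ is the set of its nonnegative combinations.

A \emph{rank-$K$ strategy} fixes a dictionary $G$ of size at most $K$. It then
sees the scenario and probes a random set of boxes whose vector of marginal
probabilities lies in $\cone(G)$.

A \emph{$K$-list strategy} fixes $K$ ordered lists of boxes. It then sees the
scenario and probes a prefix, possibly empty, of each list. It pays for each
prefix in full.
\end{definition}

\paragraph{Fractional plans.}
A \emph{plan} is a vector $x\in\mathbb{R}^n_{\ge0}$. Define
\[
\val_s(x)=\max\{v\cdot y:\ 0\le y\le\min(x,1),\ |y|\le k\}-p\cdot x,
\qquad
\opt_s(G)=\max_{x\in\cone(G)}\val_s(x).
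\]
Note that $0\le\opt_s(G)\le k$. A rank-$K$ strategy with dictionary $G$ has
expected profit at most $\opt_s(G)$ in scenario $s$, as we can take $x$ and $y$
to be its probing and selection probabilities. To \emph{execute} $x$ is to probe
each box $i$ independently with probability $\min(x_i,1)$ and keep the $k$
largest prizes among these boxes. The next two facts are proved in
Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:execute}
Executing $x$ has expected probing cost at most $p\cdot x$, and the total prize
$V$ that is kept satisfies $\E(\val_s(x)+p\cdot x-V)_+\le2\sqrt k$.
\end{lemma}

\begin{lemma}\label{lem:lists}
For any $K$ lists, $U>0$ and $\e\in(0,1/2]$, there is a dictionary $G$ of size
$O(K\ell/\e)$ with the following property. For every choice of prefixes of total
cost $q\le U$, some $x\in\cone(G)$ has $p\cdot x\le q+2\e U$ and $x_i\ge1$ for
all boxes $i$ in these prefixes.
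\end{lemma}

\paragraph{Sampling a plan.}
To \emph{sample $x$ at rate $\gamma$} is to draw, independently for each $i$, a
Poisson number of copies of box $i$ with mean $\gamma x_i$, and to probe the
boxes drawn. The expected cost is at most $\gamma\,p\cdot x$. We use the standard
bound
\begin{equation}\label{eq:poisson}
\Pr[\,|N-\lambda|\ge a\,]\le2\exp\big(-a^2/(2(\lambda+a))\big)
\end{equation}
for a Poisson variable $N$ with mean $\lambda$.

\section{Learning to find a profitable set}\label{sec:scout}

In this section $w\in[0,1]^n$ is a random vector of weights with an arbitrary
distribution, and probing box $i$ reveals $w_i$. Fix a budget $b>0$. A vector
$g\in[0,1]^n$ is \emph{affordable} if $p\cdot g\le b$, and it is \emph{rich} if
$w\cdot g\ge(1+3\e)b$. A vector $h\in[0,1]^n$ is \emph{valid} if
\[
w\cdot h\ge p\cdot h\qquad\text{and}\qquad b/4\le\sum_{i:w_i>0}h_i\le b.
\]
A \emph{scout} is a procedure that probes some boxes and then returns a vector
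in $[0,1]^n$ or nothing.

\begin{lemma}\label{lem:scout}
Let $0<\zeta\le\e\le1/10$, $b\ge\zeta$ and $r=\lceil2\e^{-1}\ln(2/\zeta)\rceil$.
With $n^{O(r)}$ samples of $w$ and $n^{O(r)}$ time, one can learn a scout such
that:
\begin{enumerate}[label=(\alph*)]
\item its expected probing cost is $O(\e^{-3}\log^2(1/\zeta))$;
\item it returns an invalid vector with probability at most $\zeta$;
\item for every distribution $\mu$ on affordable vectors, it returns a vector
with probability at least $\Pr[g\text{ is rich}]-\zeta$, where $g\sim\mu$ is
independent of $w$.
\end{enumerate}
Parts (a) and (b) hold for every fixed $w$ and every training sample.
\end{lemma}

\subsection{LP formulation}

The nodes of our tree are the sequences $\sigma$ of at most $r$ boxes, with
repetitions allowed. The children of $\sigma$ are $\sigma i$ for $i\in[n]$. Let
$\mathcal X$ be the polytope of vectors $(X_\sigma)$ with
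\[
X_\emptyset=1,\qquad 0\le X_{\sigma i}\le X_\sigma,\qquad
\sum_ip_iX_{\sigma i}\le bX_\sigma\qquad\text{for all }\sigma\text{ of length less than }r.
\]
Every internal node with $X_\sigma>0$ carries the affordable vector
$g^\sigma=(X_{\sigma i}/X_\sigma)_i$. Put $B=(1+3\e)b$. Define
$\phi_\sigma=X_\sigma$ at the leaves and
\begin{equation}\label{eq:flow}
\phi_\sigma=\min\Big\{X_\sigma,\ \frac1B\sum_iw_i\,\phi_{\sigma i}\Big\}
\end{equation}
at internal nodes. Let $\phi(X,w)=\phi_\emptyset\in[0,1]$. The minimum with
$X_\sigma$ prevents a rarely reached set of very large weight from accounting
for much of this value. By induction, $\phi$ is concave in $X$.

Given a sample $\mathcal S$ of weight vectors, we maximize the average of $\phi$
by solving
\begin{align}
\text{maximize}\quad&\frac1{|\mathcal S|}\sum_{w\in\mathcal S}f^w_\emptyset\tag{LP-tree}\label{lp}\\
\text{subject to}\quad&X\in\mathcal X,\quad 0\le f^w_\sigma\le X_\sigma&&\forall w\in\mathcal S,\ \forall\sigma,\notag\\
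&Bf^w_\sigma\le\sum_iw_if^w_{\sigma i}&&\forall w\in\mathcal S,\ \forall\text{ internal }\sigma.\notag
\end{align}

\begin{claim}\label{clm:lp}
For a suitable $|\mathcal S|=n^{O(r)}$, an optimal solution $X$ of~\eqref{lp}
satisfies $\E\,\phi(X,w)\ge\Pr[g\text{ is rich}]-\zeta/2$ for every $\mu$ as in
part (c).
\end{claim}

\begin{proof}
For an affordable $g$, let $X^g_\sigma$ be the product of $g_i$ over the entries
$i$ of $\sigma$. Then $X^g\in\mathcal X$. If $g$ is rich, induction from the
leaves gives $\phi_\sigma=X^g_\sigma$ at every node, so $\phi(X^g,w)=1$. By
concavity, the point $\bar X=\E_{g\sim\mu}X^g$ of $\mathcal X$ has
$\E\,\phi(\bar X,w)\ge\Pr[g\text{ is rich}]$.

Since $B\ge\zeta$, the recursion~\eqref{eq:flow} shows that $\phi$ is
$(r+1)(n/\zeta)^r$-Lipschitz in $(X,w)$ for the maximum norm. The polytope lies
in a unit cube of dimension at most $2n^r$, and $1/\zeta\le e^r$. Hence a net of
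$\exp(n^{O(r)})$ points of $\mathcal X$ approximates $\phi$ within $\zeta/40$ for
all $w$. By Hoeffding's inequality and a union bound, $n^{O(r)}$ samples make all
empirical averages of $\phi$ accurate within $\zeta/8$, except with probability
$\zeta/4$. The empirical maximizer therefore loses at most $\zeta/2$ in
expectation against $\bar X$. The Lipschitz bound also allows us to round the
samples to $O(r\log(n/\zeta))$ bits before solving the program.
\end{proof}

\subsection{Rounding by a random walk}

Let $L=C\e^{-2}\ln(r/\zeta)$ for a large absolute constant $C$. As $\zeta\le\e$,
we have $L=O(\e^{-2}\log(1/\zeta))$.

\medskip
\begin{algorithm}[H]
\caption{Scout}\label{alg:scout}
\KwData{Solution $X$ of~\eqref{lp}; probe access to $w$}
$\sigma:=\emptyset$\;
\While{$\sigma$ is not a leaf}{
Sample $g^\sigma$ at rate $L/b$, and mark each copy of box $i$ independently with probability $w_i$\;
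Let $N$ count the marked copies, and let $M$ count the copies of boxes with $w_i>0$\;
\lIf{$N\ge(1+\e)L$}{\Return $h=\frac{L}{2M}\,g^\sigma$}
\lIf{$N=0$}{\Return nothing}
Choose a marked copy uniformly at random, say of box $i$, and set $\sigma:=\sigma i$\;
}
\Return nothing\;
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:scout}]
The walk visits only nodes with $X_\sigma>0$. It spends at most $L$ in
expectation at each of at most $r$ nodes, which gives (a). A returned vector
lies in $[0,1]^n$ because $M\ge N\ge L$.

Fix $X$ and $w$. At a node $\sigma$ put $a=w\cdot g^\sigma/b$, so that $N$ is
Poisson with mean $aL$. If $a<1$, then by~\eqref{eq:poisson} a vector is returned
at $\sigma$ with probability at most $\zeta/r$. If $a\ge1$, then
$w\cdot g^\sigma\ge p\cdot g^\sigma$, and $m=\sum_{i:w_i>0}g^\sigma_i$ is at least
$b$. Thus $M$ is Poisson with mean $Lm/b\ge L$, and it is within a factor $2$ of
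its mean except with probability $\zeta/r$. In that case $Lm/(2M)\in[b/4,b]$, so
a vector returned at $\sigma$ is valid. Summing over the steps of the walk gives
(b).

For (c), let $P_\sigma$ be the probability that the walk returns a vector when
started at $\sigma$. Put $\theta=(1+2\e)/(1+3\e)\le1-\e/2$ and
$e_t=\max\{\zeta/2,\theta^{r-t}\}$. We show by induction from the leaves that
every node of depth $t$ with $X_\sigma>0$ satisfies
\begin{equation}\label{eq:walk}
\phi_\sigma/X_\sigma\le P_\sigma+e_t.
\end{equation}
The left side is at most $1$. So~\eqref{eq:walk} holds at the leaves, where
$e_r=1$. It also holds if $a\ge1+2\e$, because then $P_\sigma\ge1-\zeta/2$
by~\eqref{eq:poisson}. If $a=0$, then $\phi_\sigma=0$.

It remains to treat $0<a<1+2\e$. Given any value $N\ge1$, a uniformly random
marked copy belongs to box $i$ with probability $\pi_i=w_ig^\sigma_i/(ab)$.
Returning a vector at once is at least as good as moving on, so
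\[
P_\sigma\ge(1-e^{-aL})\sum_i\pi_iP_{\sigma i}\ge\frac{a}{1+3\e}\sum_i\pi_iP_{\sigma i}.
\]
The second inequality holds because $1-e^{-aL}$ is concave in $a$, vanishes at
$0$, and is at least $1-\e/2\ge\theta$ at $a=1+2\e$. Now~\eqref{eq:flow} and the
induction hypothesis give
\[
\frac{\phi_\sigma}{X_\sigma}\le\frac a{1+3\e}\sum_{i:\pi_i>0}\pi_i\frac{\phi_{\sigma i}}{X_{\sigma i}}
\le P_\sigma+\theta e_{t+1}\le P_\sigma+e_t.
\]
This proves~\eqref{eq:walk}. Since $\theta^r\le\zeta/2$, we get
$P_\emptyset\ge\phi(X,w)-\zeta/2$. Taking expectations and applying
Claim~\ref{clm:lp} gives (c).
\end{proof}

\section{Competing with the low-rank benchmark}\label{sec:profit}

We now assemble the vectors found by scouts into a nearly optimal plan. The
guarantee holds scenario by scenario, outside an event of small probability.

\begin{lemma}\label{lem:planner}
Let $\e\in(0,1/10]$ and $K\ge1$, and let prizes lie in $[0,1]$. With
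$n^{O(\ell/\e)}$ samples and time, one can learn a procedure that outputs a plan
$x$ with $p\cdot x\le2k$. For every scenario and training sample, its expected
probing cost is $O(K\ell^3/\e^{12})$. For every dictionary $G$ of size at most
$K$,
\[
\Pr\big[\val_s(x)\ge\opt_s(G)-13\e k\big]\ge1-\e.
\]
\end{lemma}

Executing this plan gives our main result.

\begin{theorem}\label{thm:profit}
Let $\e\in(0,1/2]$ and $K\ge1$. For any distribution of prizes in $[0,1]^n$ and
any nonnegative probing costs, one can learn with $n^{O(\ell/\e)}$ samples and
time an FA strategy whose expected profit is at least that of every rank-$K$
strategy and every $K$-list strategy, minus $\e k+O(K\ell^4/\e^{13})$.
\end{theorem}

\begin{proof}
It suffices to prove the bound with $19\e k$ in place of $\e k$, for
$\e\le1/10$. For either benchmark there is a dictionary $G$ of size
$K'=O(K\ell/\e)$ such that its profit in every scenario is at most
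$\opt_s(G)+2\e k$. For lists, this is Lemma~\ref{lem:lists} with $U=k$, since
prefixes that cost more than $k$ yield a negative profit. Apply
Lemma~\ref{lem:planner} with $K'$. We always have $\val_s(x)\ge-2k$ and
$\opt_s(G)\le k$, so $\E\val_s(x)\ge\E\,\opt_s(G)-16\e k$. By
Lemma~\ref{lem:execute}, execution loses at most $2\sqrt k\le\e k+1/\e$ more.
Planning costs $O(K'\ell^3/\e^{12})$.
\end{proof}

The rest of this section proves Lemma~\ref{lem:planner}.

\subsection{The planner}

Let $\mathcal B$ be the set of numbers $k(1+\e)^{-a}$, for integers $a\ge0$, that
are at least $\e k/(2K)$. Thus $|\mathcal B|=O(\ell/\e)$. Set
\[
\eta=\frac{\e^2}2,\qquad\kappa=\frac{\e^3}{32K|\mathcal B|},\qquad
\beta=\frac{\e^3\kappa}{16},\qquad T=\Big\lceil\frac1{\e\beta}\Big\rceil,\qquad
\zeta=T^{-3},\qquad L'=C\e^{-4}\ln(1/\zeta).
\]
Then $T=O(K\ell/\e^8)$, $\ln(1/\zeta)=O(\ell)$ and $\zeta\le\e/(2K)$.

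The planner keeps a plan $x$ and a vector $0\le z\le x$ of intended selections.
It knows $x$ explicitly, but it does not know $z$ or the weights $w$ defined
below. Each of $z_i$ and $w_i$ is a function of $v_i$ and of the estimates
$\hat Z$ and vectors $h$ obtained so far. Both can therefore be computed as soon
as box $i$ is probed, which is all that the algorithm needs.

\medskip
\begin{algorithm}[H]
\caption{Planner}\label{alg:planner}
\KwData{A scout for each round $t$ and budget $b\in\mathcal B$; probe access to $v$}
$x:=0$, $z:=0$\;
\For{$t=0,\dots,T-1$}{
Sample $x$ at rate $L'/k$ and keep each copy of box $i$ with probability $z_i/x_i$. Let $\hat Z$ be $k/L'$ times the number of copies kept\;
Define $w_i=\big(v_i-\frac{(z_i-1)_+}{\e}-\frac{(\hat Z-k)_+}{\e k}-2\e\big)_+$\;
Choose $b\in\mathcal B$ uniformly and run scout $(t,b)$ on $w$. Let $h$ be its output, or $0$ if there is none\;
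$x:=(1-\beta)x+\eta h$ and $z:=(1-\beta)z+\eta h^+$, where $h^+_i=h_i\one[w_i>0]$\;
\lIf{$p\cdot x>2k$}{reset $x:=0$, $z:=0$}
}
\Return $x$\;
\end{algorithm}

\paragraph{Training.}
We learn the scouts in order of $t$. Once those of the earlier rounds are fixed,
simulating the planner on a fresh, fully revealed scenario yields an independent
sample of the vector $w$ of round $t$. We train scout $(t,b)$ on such samples,
using Lemma~\ref{lem:scout} with parameters $\e$, $\zeta$ and $b$. That lemma
applies conditionally on the earlier training, and hence also on average over
it. In total we use $n^{O(\ell/\e)}$ samples and time.

In each round the estimate costs at most $2L'$ in expectation, since
$p\cdot x\le2k$, and the scout costs $O(\ell^2/\e^3)$. Over $T$ rounds this is
$O(K\ell^3/\e^{12})$, as required.

\subsection{Analysis}

For a fixed scenario, consider the concave function
\[
F(x,z)=v\cdot z-p\cdot x-\frac1{2\e}\sum_i(z_i-1)_+^2-\frac1{2\e k}(|z|-k)_+^2.
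\]
We have $F\le\psi(|z|)-p\cdot x$, where $\psi(u)=u-(u-k)_+^2/(2\e k)$. The maximum
of $\psi$ is $k+\e k/2$, and $\psi(u)\le-3k$ for $u\ge2k$. Therefore
\begin{equation}\label{eq:bounded}
F\le2k,\qquad\text{and}\qquad F\ge-\e k\ \text{ implies }\ p\cdot x\le2k\text{ and }|z|\le2k.
\end{equation}
Also $z_i\le2$ at all times, because $w_i=0$ whenever $z_i\ge1+\e$.

Let $F_t$ be the value of $F$ at the start of round $t$, let $d$ be the gradient
of $F$ in $z$ at that point, and put $D_t=d\cdot z-p\cdot x$. Concavity and
$F(0,0)=0$ give $D_t\le F_t$. Call a round \emph{clean} if $\hat Z$ is within
$\e^2k$ of $|z|$ and the scout does not return an invalid vector. In a clean
round,
\begin{equation}\label{eq:gradient}
d_i\le w_i+3\e\ \text{ for all }i,\qquad\text{and}\qquad d_i\ge w_i+\e\ \text{ whenever }w_i>0.
\end{equation}
Let $A_t=\e^3b/16$ if the scout of round $t$ returns a vector, and $A_t=0$
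otherwise.

\begin{claim}\label{clm:round}
If $F_t\ge-\e k$ and round $t$ is clean, then there is no reset,
$F_{t+1}\ge-\e k$, and
\begin{equation}\label{eq:round}
F_{t+1}\ge F_t-\beta D_t+A_t-\beta\e k.
\end{equation}
\end{claim}

\begin{proof}
The derivative of $u\mapsto u_+^2/2$ is $1$-Lipschitz. So when $z$ changes by
$\Delta$, the change in $F$ is at least its linear approximation minus
\[
Q(\Delta)=\frac1{2\e}\Big(\sum_i\Delta_i^2+\frac1k\Big(\sum_i\Delta_i\Big)^2\Big).
\]
Here $\Delta=\eta h^+-\beta z$. Both $h^+$ and $z$ are nonnegative, so
$Q(\Delta)\le Q(\eta h^+)+Q(\beta z)$. Let $m=|h^+|\le b\le k$. Then
$Q(\eta h^+)\le\eta^2m/\e$. From $z_i\le2$ and $|z|\le2k$ we get
$Q(\beta z)\le4\beta^2k/\e\le\beta\e k$.

The linear approximation is $\eta(d\cdot h^+-p\cdot h)-\beta D_t$.
By~\eqref{eq:gradient} and validity,
$d\cdot h^+-p\cdot h\ge w\cdot h+\e m-p\cdot h\ge\e m$. Moreover
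$\eta\e m-\eta^2m/\e=\e^3m/4\ge A_t$. This proves~\eqref{eq:round} for the state
before the reset test. As $D_t\le F_t$, the right side of~\eqref{eq:round} is at
least $(1-\beta)F_t-\beta\e k\ge-\e k$. So by~\eqref{eq:bounded} there is no
reset.
\end{proof}

Let $\mathcal C$ be the event that all rounds are clean. As long as the earlier
rounds were clean, we have $|z|\le2k$, and then $\hat Z$ is accurate except with
probability $\zeta$, by~\eqref{eq:poisson}. With Lemma~\ref{lem:scout}(b), this
gives $\Pr[\neg\mathcal C]\le2T\zeta$.

Fix a dictionary $G=\{g_1,\dots,g_K\}$, padded with zero vectors if necessary.
Let $x^*$ and $y^*$ attain $\opt_s(G)$, and put $R_t=d\cdot y^*-p\cdot x^*$. Since
$F(x^*,y^*)=\opt_s(G)$, concavity gives
\begin{equation}\label{eq:gap}
\opt_s(G)-F_t\le R_t-D_t.
\end{equation}
We next show that the scouts have something to find whenever $R_t$ is large. For
$b\in\mathcal B$ let $g_{j,b}=\min(1,\,b\,g_j/(p\cdot g_j))$. If $p\cdot g_j=0$,
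let $g_{j,b}$ be the indicator of the support of $g_j$. These vectors are
affordable for budget $b$ and do not depend on the scenario. Let $\rho_{t,b}$ be
the fraction of indices $j\in[K]$ for which $g_{j,b}$ is rich for budget $b$ and
the weights of round $t$.

\begin{claim}\label{clm:rich}
If round $t$ is clean, then
$\sum_{b\in\mathcal B}b\,\rho_{t,b}\ge(R_t-8\e k)_+/(2K)$.
\end{claim}

\begin{proof}
Write $x^*=\sum_j\alpha_jg_j$ with $\alpha_j\ge0$. As $y^*\le x^*$, we can split
$y^*=\sum_jy^j$ with $0\le y^j\le\alpha_jg_j$. Let $u_j=w\cdot y^j$ and
$q_j=\alpha_j\,p\cdot g_j$. Then $\sum_ju_j\le k$, and~\eqref{eq:gradient} gives
$R_t\le\sum_j(u_j-q_j)+3\e k$. Call $j$ \emph{useful} if $u_j\ge\e k/K$ and
$q_j\le(1-4\e)u_j$. The other indices contribute at most $\e k+4\e k$ to
$\sum_j(u_j-q_j)$. Hence the sum of $u_j$ over the useful indices is at least
$R_t-8\e k$.

For a useful $j$, let $b$ be the largest number of the form $k(1+\e)^{-a}$ with
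$(1+3\e)b\le u_j$. Since $u_j\le k$,
\[
b\ge\frac{u_j}{(1+3\e)(1+\e)}\ge(1-4\e)u_j\ge\max\{q_j,u_j/2\}.
\]
In particular $b\in\mathcal B$. From $b\ge q_j$ and $y^j\le1$ we get
$g_{j,b}\ge y^j$. So $w\cdot g_{j,b}\ge u_j\ge(1+3\e)b$, and $j$ contributes at
least $u_j/(2K)$ to the sum in the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planner}]
Apply Lemma~\ref{lem:scout}(c) to scout $(t,b)$, with $\mu$ uniform on
$g_{1,b},\dots,g_{K,b}$. Together with Claim~\ref{clm:rich}, it gives
\[
\E A_t\ge\frac{\e^3}{16|\mathcal B|}\sum_{b\in\mathcal B}b\,(\E\rho_{t,b}-\zeta)
\ge\kappa\,\E\big[\one_{\mathcal C}(R_t-8\e k)_+\big]-\zeta k.
\]
On the other hand, the total progress is bounded. On $\mathcal C$, we
sum~\eqref{eq:round} and use $D_t\le F_t\le2k$ and $\beta T\le2/\e$ to get
$\sum_tA_t\le2k+3k\beta T\le7k/\e$. Outside $\mathcal C$ we have
$\sum_tA_t\le Tk$. So the variable $S=\beta\sum_t(R_t-8\e k)_+$ satisfies
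\[
\E[\one_{\mathcal C}S]\le\frac\beta\kappa\Big(\frac{7k}\e+3T^2\zeta k\Big)
\le\frac{\e^3}{16}\cdot\frac{8k}\e=\frac{\e^2k}2.
\]
By Markov's inequality and $\Pr[\neg\mathcal C]\le\e/2$, with probability at
least $1-\e$ both $\mathcal C$ and $S\le\e k$ hold. Assume that they do.

Let $\Gamma_t=\opt_s(G)-F_t$. By~\eqref{eq:round} and~\eqref{eq:gap},
\[
\Gamma_{t+1}\le\Gamma_t+\beta(R_t-\Gamma_t)+\beta\e k
\le(1-\beta)\Gamma_t+9\beta\e k+\beta(R_t-8\e k)_+.
\]
Since $\Gamma_0\le k$ and $(1-\beta)^T\le e^{-1/\e}\le\e$, it follows that
$\Gamma_T\le10\e k+S\le11\e k$.

Finally we pass from $F$ to $\val_s$. For the final state $(x,z)$, the vector
$y=\min(z,1)\cdot\min(1,k/|z|)$ is feasible in the definition of $\val_s(x)$, and
\[
v\cdot y\ge v\cdot z-\sum_i(z_i-1)_+-(|z|-k)_+.
\]
We have $u-u^2/(2a)\le a/2$ for all $u$ and all $a>0$. Apply this with $a=\e$ to
the at most $2k$ boxes with $z_i>1$, and with $a=\e k$ to the last term. We
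obtain $\val_s(x)\ge F_T-2\e k\ge\opt_s(G)-13\e k$.
\end{proof}

\section{Extensions to cost minimization and the fully-adaptive benchmark}\label{sec:extensions}

\subsection{Selecting \texorpdfstring{$(1-\e)k$}{almost k} boxes at minimum cost}

In the cost version the guarantee is multiplicative, and the costs need not be
bounded.

\begin{theorem}\label{thm:cost}
There is an absolute constant $C_0$ for which the following holds. Let
$\e\in(0,1/2]$ and $k\ge C_0K\ell^4/\e^{28}$. For any distribution of nonnegative
costs and unit probing times, one can learn with $n^{O(\ell/\e)}$ samples and
time an FA strategy that always selects at least $(1-\e)k$ boxes. Its expected
total cost is at most $1+\e$ times that of every rank-$K$ or $K$-list strategy
that selects $k$ boxes.
\end{theorem}

\begin{proof}
By rescaling $\e$, it suffices to select $(1-2\e)k$ boxes at ratio $1+O(\e)$ for
$\e\le1/10$. Fix a benchmark strategy. A $K$-list strategy may be taken to be
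deterministic. Let $O_s$ be its expected cost in scenario $s$, divided by
$1-2\e$. Then $O_s\ge k$, and $O_s$ is at least the sum of the $k$ smallest costs.

For a guess $W\ge k$, define a profit instance by
\[
H=\frac W{\e k},\qquad v_i=(1-c_i/H)_+,\qquad p_i=1/H.
\]
There is a dictionary $G_W$ of size $K'=O(K\ell/\e)$ such that
\begin{equation}\label{eq:guess}
O_s\le W\quad\text{implies}\quad\opt_s(G_W)\ge k-W/H=k-\e k.
\end{equation}
For a rank-$K$ strategy we use its own dictionary. For lists we use
Lemma~\ref{lem:lists} with $U=W/H$.

\paragraph{The strategy.}
Let $W_j=k(1+\e)^j$, and let $J$ be the first index with $W_J\ge n/\e$. At levels
$j=0,\dots,J-1$, do the following in the profit instance for $W=W_j$.
\begin{enumerate}
\item Obtain a plan $x$ from Lemma~\ref{lem:planner}, with parameters $K'$ and
$\e^2/13$. This planner is trained on the distribution of the scenario
conditioned on the strategy reaching level $j$.
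\item Sample $\min(x,1)$ at rate $\gamma=1/(\e^8k)$. Let $N(\tau)$ count the
copies with prize above $\tau$, and put
$\hat V=\int_0^1\min\{k,N(\tau)/\gamma\}\,d\tau-p\cdot x$.
\item If $\hat V\ge k-\e k-2\e^2k$, execute $x$. If the profit $\Pi$ of this
execution is at least $k-\e k-4\e^2k$, select the kept boxes that have positive
prize and stop.
\end{enumerate}
At level $J$, probe all boxes and select the $k$ cheapest.

The samples for step 1 are obtained by simulating the earlier levels and
rejecting the runs that stop. Let $\delta=\e^2/n$. If level $j$ is reached with
probability at least $\delta/2$, given the earlier training, then a factor
$\poly(n/\e)$ more samples suffice except with probability $\delta/2$. If too few
runs survive, we use $x=0$.

\paragraph{One level.}
Suppose that step 3 makes $q$ probes and selects a set $I$. Then
$\Pi=|I|-(q+\sum_{i\in I}c_i)/H$ and $|I|\le k$. Hence $|I|\ge(1-2\e)k$ and
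$q+\sum_{i\in I}c_i\le(1+4\e)W$.

To analyze step 2, let $m(\tau)=\sum_{i:v_i>\tau}\min(x_i,1)$. Then
$\val_s(x)=\int_0^1\min\{k,m(\tau)\}\,d\tau-p\cdot x$. For $a\ge0$ and $m>0$,
\[
\big|\min\{k,a\}-\min\{k,m\}\big|\le|a-m|\cdot\min\{1,k/m\}.
\]
Since $N(\tau)/\gamma$ has mean $m(\tau)$ and variance $m(\tau)/\gamma$, we get
$\E|\hat V-\val_s(x)|\le\sqrt{k/\gamma}=\e^4k$. So the estimate is within $\e^2k$
except with probability $\e^2$.

If $x$ is executed, then $p\cdot x\le k-\hat V$, which gives $|x|\le2W$. Thus
$\E(q-|x|)_+\le\sqrt{2W}$, and Lemma~\ref{lem:execute} yields
\[
\E(\val_s(x)-\Pi)_+\le2\sqrt k+\sqrt{2W}/H\le3\sqrt k\le\e^4k.
\]
So $\Pi\ge\val_s(x)-\e^2k$ except with probability $\e^2$. An execution that does
not lead to a stop requires one of these two exceptions. The expected number of
probes wasted in this way is at most $2\e^2\cdot2W+\sqrt{2W}\le5\e^2W$. Steps 1
and 2 make $H\cdot O(K\ell^4/\e^{25})\le\e^2W$ probes in expectation, by the
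assumption on $k$.

Let $a_j$ be the probability of reaching level $j$. If $O_s\le W_j$, the planner
succeeds, and neither exception occurs, then by~\eqref{eq:guess} the strategy
stops at this level. Allowing $\delta$ for the rejection sampling, we have
\begin{equation}\label{eq:survive}
a_{j+1}\le\Pr[O_s>W_j]+3\e^2a_j+\delta.
\end{equation}

\paragraph{Summing over levels.}
Let $\Phi=W_0+\e\sum_{j<J}W_ja_{j+1}$, which is the expected value of $W_j$ at
the last level reached. The guesses grow geometrically, so
$\sum_{j\le J}W_ja_j\le2\Phi/\e$. Level $J$ costs at most
$n+O_s\le(1+\e)W_J+(O_s-W_J)_+$. The expected total cost is therefore at most
\[
(1+4\e)\Phi+6\e^2\sum_{j<J}W_ja_j+\E(O_s-W_J)_+\le(1+16\e)\Phi+\E(O_s-W_J)_+.
\]
By~\eqref{eq:survive} and $O_s\ge W_0$,
\[
\Phi\le(1+\e)\,\E\min\{O_s,W_J\}+6\e^2\Phi+\delta W_J.
\]
As $\delta W_J\le2\e\le2\e\,\E O_s$, the total is $(1+O(\e))\,\E O_s$.
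\end{proof}

\subsection{Conditionally independent boxes}

We use the following result of Kleinberg, Waggoner and Weyl~\cite{KWW16} and
Singla~\cite{Sin18}. For independent boxes and $k$ selections, in either version,
some optimal FA strategy always probes a prefix of the boxes sorted by
Weitzman's index. The index of a box depends only on its distribution and its
probing cost, and ties may be broken in any fixed way.

\begin{corollary}\label{cor:latent}
Suppose that the boxes are independent conditionally on a latent variable $Z$,
and that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $Z$ takes at most $K$ values.
\item $Z$ is arbitrary, and the boxes fall into at most $K$ classes. Boxes of one
class have the same probing cost and the same conditional distribution given $Z$.
\end{enumerate}
Then Theorems~\ref{thm:profit} and~\ref{thm:cost}, under their stated
assumptions, hold with the optimal FA strategy as the benchmark. The learner
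needs no knowledge of $Z$ or of the classes.
\end{corollary}

\begin{proof}
Revealing $Z$ can only help the optimal strategy, which may then be taken to
probe a prefix of the index order for $Z$. In case (i) there are at most $K$ such
orders. In case (ii), break ties by box number. The probed set then consists of
a prefix of each class. In both cases some $K$-list strategy does at least as
well.
\end{proof}

\section{Limits on the adaptivity that can be learned}\label{sec:lower}

The following bounds hold for learners with unlimited running time. The
benchmark in each of them is an ordinary FA strategy, which does not see the
scenario in advance.

\begin{theorem}\label{thm:lower}
Fix $k$, $K$ and a learner that uses at most $m$ samples. For each statement
below, there is an instance with $O(Kk)$ boxes and an FA strategy that is both a
rank-$K$ and a $K$-list strategy, such that the statement holds in expectation.
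\begin{enumerate}[label=(\roman*)]
\item In the profit version, the strategy earns $k/2$ and the learner earns at
most $(k/2-(K-1)/4)_++1$.
\item In the cost version, if the learner always selects at least one box, then
it pays at least $K/(8k)$ times as much as the strategy.
\item In the cost version, if the learner always selects $k$ boxes, then it pays
at least $K/8$ times as much as the strategy.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $K$ groups of $k$ boxes and one signal box. A scenario is a uniformly
random index $u\in[M]$, where $M=2k(m+1)$, and the content of the signal box
determines $u$. A table assigns to each $u$ a \emph{good} group. We draw the
entries of the table independently and uniformly, and it suffices to prove the
bounds on average over the table. Except with probability $1/(2k)$, the fresh
index does not occur in the samples. In that case its good group is uniform given
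the samples and the signal. The benchmark knows the table, and it probes the
signal box and then the good group. It probes one of only $K$ sets.

(i) The signal box is free and has prize $u/(4M)$. Every other box has probing
cost $1/2$, and its prize is $1$ in the good group and $0$ elsewhere. The
benchmark earns $k/2$. On an unseen index, credit the learner with $k/2$ when it
first touches the good group, which is the most it can net from that group. If
it is prepared to try $t$ groups, its expected profit from the groups is at most
\[
\sum_{j=1}^t\Big(\frac1K\cdot\frac k2-\frac{K-j}K\cdot\frac12\Big).
\]
This is convex in $t$. It equals $0$ at $t=0$ and $k/2-(K-1)/4$ at $t=K$. The
signal box adds at most $1/4$, and the indices seen in the samples add at most
$1/4$.

(ii) The signal box has cost $Kk+u$. The boxes of the good group have cost $0$,
and all others have cost $Kk$. The benchmark pays $k+1$. On an unseen index the
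learner must find the good group or pay at least $Kk$, so it pays at least $K/2$
on average. Overall it pays at least $K/4$.

(iii) Modify (ii) so that the table names a uniformly random box of the good
group, and only that box of the group has cost $0$. Add $k-1$ boxes that always
have cost $0$. The benchmark probes these as well, and pays $2k$. On an unseen
index the learner must find one uniformly random box among $Kk$ or pay at least
$Kk$, so it pays at least $Kk/2$ on average. Overall it pays at least $Kk/4$.
\end{proof}

The instance in (i) also shows how far the new benchmarks go beyond PA
strategies. Take $M=K$ and let group $u$ be the good one. In any fixed order, a
prefix that contains $2k$ or more boxes from the groups makes no profit on them.
A shorter prefix makes at most $1/2$ per good box. So every PA strategy earns at
most $k/K+1/4$, even with clairvoyant stopping. The strategy of
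Theorem~\ref{thm:profit} earns at least $k/2-\e k-O(K\ell^4/\e^{13})$.

\appendix
\section{Proofs from Section~\ref{sec:model}}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:execute}]
The bound on the probing cost is immediate. Let $y$ attain the maximum in
$\val_s(x)$, so that $v\cdot y=\val_s(x)+p\cdot x$. Since $y\le\min(x,1)$, we can
thin the probed set to a set $Y$ that contains each $i$ independently with
probability $y_i$. Prizes are at most $1$, so
$V\ge\sum_{i\in Y}v_i-(|Y|-k)_+$. The sum has mean $v\cdot y$, the size $|Y|$ has
mean at most $k$, and both have variance at most $k$. Hence
$\E(v\cdot y-V)_+\le2\sqrt k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
Consider the budgets $(\e U/K)(1+\e)^a$, for integers $a\ge0$, that are at most
$(1+\e)U$. There are $O(\ell/\e)$ of them. For each list and each budget, put into
$G$ the indicator of the longest prefix within that budget. A prefix of cost
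$q'\le U$ is contained in one of these of cost at most $(1+\e)q'+\e U/K$. Let $x$
be the sum of the $K$ indicators obtained in this way. Then
$p\cdot x\le(1+\e)q+\e U\le q+2\e U$.
\end{proof}

\end{document}
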